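\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode, cite, hyperref}
\usepackage[top=0.75in, bottom=1in, left=0.75in, right=0.75in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand\qedsymbol{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\ph}{\boldsymbol{\varphi}}
\newcommand{\la}{\boldsymbol{\lambda}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ps}{\boldsymbol{\psi}}
\newcommand{\xb}{\overline{\xi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\GFE}{G_{\text{FE}}}
\newcommand{\GPE}{G_{\text{PE}}}

\begin{document}

\begin{center}
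\Large
\textbf{Optimal Noise Gain of Differentiable Adaptive Laws of Linear Order under Finite Excitation Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Memory-based adaptive laws identify $q$ constant parameters from a regressor that is exciting on a single finite window. Their convergence rate can be made independent of the excitation level. This paper determines how far the same is possible for their sensitivity to bounded noise. Let the regressor have norm at most one and excitation level $\gamma$, where large $\gamma$ means weak excitation, and let the noise have an unknown bound $\xb$. We consider all deterministic estimators that have at most $Kq$ states depending on the measured output and are differentiable at zero data. They may know $\gamma$ and may store and process the regressor without restriction. For fixed $K$, the smallest gain $G$ in an ultimate bound $G\gamma\xb$ on the parameter error is shown to be $\Theta(\sqrt{q\ln\gamma})$ for $q\le\gamma\le e^{q}$, and $2^{\Theta(q)}$ once $\gamma$ exceeds a threshold depending on $q$ and $K$. Under persistent excitation it is $\Theta(\sqrt q)$ at every level $\gamma\ge2$. Each order is attained by an explicit law with $q$ output-dependent states. Within this class, therefore, a robustness guarantee that is uniform in the excitation level costs an exponential factor under finite excitation and only $\sqrt q$ under persistent excitation.

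\textbf{Keywords:} Robust Adaptive Control, Finite Excitation, Persistent Excitation, Ultimate Bound, Fundamental Limitations.

\section{Introduction}
\label{sec:intro}

Parameter convergence is a main source of robustness in adaptive control. For classical update laws it requires persistent excitation (PE), a property of the whole future of the regressor \cite{narendra,ioannou}. Update laws with a memory term need only finite excitation (FE), which can be checked on past data. Concurrent learning records samples \cite{chowdhary,svmax}, memory regressor extension (MRE) accumulates a filtered Gram matrix \cite{kreisselmeier}, and dynamic regressor extension and mixing (DREM) decouples an extended regression \cite{drem}. Hybrid laws reach the true parameter in finite time, with an error under FE that is bounded through the integral of the noise \cite{johnson}.

Patel and Maity \cite{patel} point out two weaknesses of memory-based laws: the convergence rate depends on the excitation level, and the ultimate bound depends on closed-loop signals. They store $q$ samples that pass a threshold test and orthogonalize them. This removes the first weakness and yields an explicit ultimate bound. The bound, however, grows like $(1+1/\delta_{2})^{q-1}$, where $\delta_{2}$ is a threshold that must be small if weak excitation is to be detected. They remark that it is conservative. This leaves a basic question. How small can the ultimate bound of an adaptive law be under FE, and can its ratio to the error of batch processing be made independent of the excitation level?

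The closest earlier results come from streaming geometry. Woodruff and Yasuda \cite{wy} and Makarychev, Manoj and Ovsiankin \cite{mmo22} approximate the symmetric convex hull of a stream in $\R^{q}$ within a factor of order $\sqrt{q}$ times the square root of a logarithmic conditioning term. The rule of \cite{wy} gives an estimator at once, as reviewed in Section \ref{sec:review}. Chan \cite{chan} avoids dependence on conditioning with storage exponential in $q$. The lower bounds in \cite{mmo22,mmo23} concern algorithms that maintain nested ellipsoids. The distortion lower bounds in \cite{as,wy} count bits of storage and do not exceed the order $\sqrt q$. None of them covers an adaptive law, whose real-valued states mix all past measurements with arbitrary gains.

In this paper, the optimal gain is determined for deterministic laws that do not know the noise bound, are differentiable at zero data, and have at most $Kq$ output-dependent states. The main contributions are as follows.

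\begin{enumerate}
\item For fixed $K$ and excitation levels $q\le\gamma\le e^{q}$, the optimal gain under FE is $\sqrt{q\ln\gamma}$ up to constant factors (Theorem \ref{thm:moderate}). No choice of filters, matrix gains, resets or regressor-based recording improves the order of a simple gated least-squares law.
\item A threshold-free law with $q$ output-dependent states has gain at most $9^{q}$ at every level (Theorem \ref{thm:pivot}). Conversely, for sufficiently large $\gamma$ every law in the class has gain at least $\frac1{15}\exp(cq/\ln 2K)$, with $c>0$ absolute (Theorem \ref{thm:exp}). For fixed $K$, the best gain that is independent of the excitation level is thus $2^{\Theta(q)}$.
\item Under PE of any level $\gamma\ge2$, the optimal gain is $\sqrt q$ up to constant factors (Theorem \ref{thm:pe}). Both losses above are therefore caused by relaxing PE to FE.
\end{enumerate}

Section \ref{sec:prelim} collects notation and two known results. Section \ref{sec:problem} defines the estimators and their gain, and Section \ref{sec:review} reviews the baseline law. Section \ref{sec:main} proves the main results and applies them to the regression of \cite{patel}. Section \ref{sec:conclusion} concludes the paper.

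\section{Preliminaries}
\label{sec:prelim}

Vectors and matrices are written in boldface. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|\cdot\|_{1}$ and $\|\cdot\|_{\infty}$ have their usual meaning. The coordinate vectors are $\mb e_{i}$, and $\mb S^{\dagger}$ is the Moore--Penrose inverse. The following results are used, with absolute constants $C_{0}$ and $C_{1}$.

\begin{enumerate}
\item (Kashin \cite{kashin}; Garnaev and Gluskin \cite{gg}.) For integers $1\le D<M$, put
\begin{equation}
\mu(D,M)=C_{0}\sqrt{\ln(eM/D)/D}.
\label{eq:mu}
\end{equation}
There is a subspace of $\R^{M}$ of codimension $D$ on which $\|\mb x\|\le\frac14\mu(D,M)\|\mb x\|_{1}$.
\item (Talagrand \cite{talagrand}; see also \cite{cp}.) Let $k\ge2$. For every subspace $E\subset\R^{m}$ of dimension at most $k$, there are weights $\omega_{i}\ge0$, at most $C_{1}k\ln k$ of them nonzero, such that
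\begin{equation}
\tfrac12\|\mb x\|_{1}\le\sum_{i}\omega_{i}|x_{i}|\le2\|\mb x\|_{1},\quad\forall\,\mb x\in E.
\label{eq:sparse}
\end{equation}
\end{enumerate}

\begin{definition}
A sequence $\ph_{t}\in\R^{q}$ is \emph{finitely exciting with level $\gamma$} if, for some $T$,
\begin{equation}
\|\mb v\|\le\gamma\max_{1\le t\le T}|\ph_{t}^{\top}\mb v|,\quad\forall\,\mb v\in\R^{q}.
\label{eq:fe}
\end{equation}
It is \emph{persistently exciting with level $\gamma$} if, for some $T$, the same inequality holds on every window of $T$ consecutive samples.
\end{definition}

\begin{remark}
In \cite{patel}, the level is a bound on $\|\boldsymbol{\Phi}^{-1}\|$ for a matrix $\boldsymbol{\Phi}$ of $q$ samples. The two notions agree within a factor $\sqrt q$. Indeed, \eqref{eq:fe} holds with $\gamma=\sqrt q\|\boldsymbol{\Phi}^{-1}\|$. Conversely, let $\boldsymbol{\Phi}$ maximize $|\det\boldsymbol{\Phi}|$ over the window. Cramer's rule gives $|\ph_{t}^{\top}\mb v|\le\|\boldsymbol{\Phi}^{\top}\mb v\|_{1}$, so \eqref{eq:fe} implies $\|\boldsymbol{\Phi}^{-1}\|\le\sqrt q\,\gamma$.
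\end{remark}

\section{Problem Formulation}
\label{sec:problem}

In combined model reference adaptive control, filtering the plant equation produces a regression
\begin{equation}
\mb y_{f}=\mb W^{\top}\ph_{f}+\boldsymbol{\xi}_{f},\quad\|\boldsymbol{\xi}_{f}\|\le\xb_{y},
\label{eq:filtered}
\end{equation}
where $\mb W$ collects the unknown drift, control effectiveness and matched parameters \cite{patel}. Sampling one output channel and dividing each sample by $\max(1,\|\ph_{f}\|)$ gives the model studied here:
\begin{equation}
y_{t}=\ph_{t}^{\top}\mb w+\xi_{t},\quad\|\ph_{t}\|\le1,\quad|\xi_{t}|\le\xb,\quad t=1,2,\dots
\label{eq:model}
\end{equation}
Both $\mb w\in\R^{q}$ and $\xb\ge0$ are unknown. The initial estimate is taken as the origin of the parameter space.

\begin{assumption}
\label{as:class}
An estimator of order $N$ has the form
\begin{equation}
\mb z_{t}=f_{t}(\mb z_{t-1},y_{t})\in\R^{N},\quad\hat{\mb w}_{t}=h_{t}(\mb z_{t}),
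\label{eq:estimator}
\end{equation}
with fixed $\mb z_{0}$. The maps $f_{t}$ and $h_{t}$ depend in an arbitrary deterministic way on $\ph_{1},\dots,\ph_{t}$. They are differentiable at the points of the trajectory generated by $y\equiv0$.
\end{assumption}

\begin{definition}
An estimator has \emph{gain $G$ under FE of level $\gamma$} if, for every such regressor sequence, there are $t_{0}$ and $\varepsilon_{t}\to0$, depending only on that sequence, such that
\begin{equation}
\|\hat{\mb w}_{t}-\mb w\|\le G\gamma\xb+\varepsilon_{t}\left(\|\mb w\|+\xb\right),\quad\forall\,t\ge t_{0},
\label{eq:gain}
\end{equation}
for all $\mb w$, $\xb$ and noise sequences in \eqref{eq:model}. The infimum of $G$ over estimators of order at most $N$ is $\GFE(q,N,\gamma)$. Restricting to PE sequences of level $\gamma$ defines $\GPE(q,N,\gamma)$.
\end{definition}

The estimator may be designed for the given $\gamma$, but it does not know the window length. The scale $\gamma\xb$ is the natural one. If $\gamma$ is the best constant for the observed record, then zero output is consistent with two opposite parameters of norm $\gamma\xb$. A Chebyshev fit to the whole record has error at most $2\gamma\xb$. Our objective is to determine $\GFE$ and $\GPE$ for $N=Kq$, where $K$ is a positive integer.

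\begin{remark}
Only states that depend on the output are counted. Gram matrices, stored regressors and switching logic driven by the regressor are free. A continuous-time law takes the form \eqref{eq:estimator} when its inputs are held constant on unit intervals. Gradient and least-squares laws, MRE, DREM with first-order filters, concurrent learning with $O(q)$ samples selected by their regressors, and the estimator of \cite{patel} all have order $O(q)$. Laws that are not differentiable at zero data, and guarantees valid only for one known noise bound, are outside this formulation.
\end{remark}

\section{Review of Gated Least Squares}
\label{sec:review}

The baseline applies least squares to the samples selected by the rule of \cite{wy}, which builds on online leverage scores \cite{cmp}. Start from $\mb S=\mb 0$ and $\mb z=\mb 0$, and update
\begin{equation}
\mb S\gets\mb S+\ph_{t}\ph_{t}^{\top},\quad\mb z\gets\mb z+\ph_{t}y_{t}\quad\text{only if}\quad\ph_{t}^{\top}\left(\mb S+\tfrac{1}{2\gamma^{2}}\mb I\right)^{-1}\ph_{t}>1.
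\label{eq:gate}
\end{equation}
The estimate is $\hat{\mb w}_{t}=\mb S^{\dagger}\mb z$, so the order is $q$.

\begin{proposition}
\label{prop:gate}
Consider \eqref{eq:model} and suppose that \eqref{eq:fe} holds. The law \eqref{eq:gate} satisfies $\|\hat{\mb w}_{t}-\mb w\|\le\sqrt{8q\log_{2}(2\gamma)}\,\gamma\xb$ for all $t\ge T$.
\end{proposition}

\begin{proof} See Appendix A. \end{proof}

The logarithm counts accepted samples whose noise is never removed from $\mb z$. One might expect to eliminate it by discarding or reweighting obsolete data. The next section shows that this is impossible for $q\le\gamma\le e^{q}$.

\section{Main Results}
\label{sec:main}

\subsection{Signals Hidden from a Memory}

\begin{definition}
A \emph{memory of order $N$ on $\R^{d}$} assigns to each finite sequence $\mb x_{1},\dots,\mb x_{t}\in\R^{d}$ a subspace $\cM_{t}\subset\R^{t}$ of dimension at most $N$, in such a way that deleting the last entry maps $\cM_{t}$ into $\cM_{t-1}$.
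\end{definition}

The elements of $\cM_{t}$ are the linear combinations of past outputs that remain available. For an estimator, let $\cM_{t}$ be the row space of the Jacobian of $\mb z_{t}$ with respect to $(y_{1},\dots,y_{t})$ at zero. By the chain rule, this is a memory. New memories arise by \emph{restriction to a block}: fix an initial sequence, feed a fixed linear image of each subsequent input, and delete from $\cM_{t}$ the entries of the initial sequence.

\begin{definition}
Property $P(d,N,\theta,\kappa)$ holds if, for every memory of order $N$ on $\R^{d}$, there are a sequence $\mb x_{1},\dots,\mb x_{T}$ with $\|\mb x_{t}\|\le\kappa$ and a vector $\mb v$ with $\|\mb v\|\le1$ whose \emph{signal} $\mb s=(\mb x_{t}^{\top}\mb v)_{t\le T}$ satisfies
\begin{equation}
\|\mb s\|_{\infty}\ge1,\qquad|\la^{\top}\mb s|\le\theta\|\la\|_{1},\quad\forall\,\la\in\cM_{T}.
\label{eq:hidden}
\end{equation}
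\end{definition}

Rescaling the inputs turns a memory into another memory. It therefore suffices to obtain \eqref{eq:hidden} with bounds on $\|\mb x_{t}\|$ and $\|\mb v\|$ that do not depend on the memory and have product $\kappa$. A single sample shows that $P(1,N,1,1)$ always holds.

\begin{proposition}
\label{prop:reduction}
If $P(d,N,\theta,\kappa)$ holds with $d<q$ and $\theta>0$, then $\GFE(q,N,\gamma)\ge1/(3\theta)$ for every $\gamma\ge3\kappa$.
\end{proposition}

\begin{proof}
Consider an estimator with gain $G$, and apply the property to its memory with inputs $\ph_{t}=(\mb x_{t}/\kappa,\mb 0)$. This gives \eqref{eq:hidden} with $\|\ph_{t}\|\le1$ and a vector $\mb v\in\R^{q}$ of norm at most $\kappa$. The last coordinate of $\mb v$ does not affect the signal, so we choose it to make $\|\mb v\|=\gamma/3$. Note that $\kappa\ge1$, and hence $\gamma\ge3$.

Append finitely many unit regressors in $\mb v^{\perp}$, dense enough that $\|\mb u\|\le\frac54\max_{t}|\ph_{t}^{\top}\mb u|$ over the appended samples for all $\mb u\perp\mb v$. Continue with zeros. Suppose that $\alpha\mb v+\mb u$, with $\mb u\perp\mb v$, has inner product at most one in modulus with every regressor. Then $\|\mb u\|\le5/4$, and $\|\mb s\|_{\infty}\ge1$ gives $|\alpha|\le9/4$. Thus $\|\alpha\mb v+\mb u\|^{2}\le(9\gamma^{2}+25)/16\le\gamma^{2}$, and the sequence is FE with level $\gamma$.

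By \eqref{eq:hidden} and the Hahn--Banach theorem, there is $\boldsymbol{\xi}\in\R^{T}$ with $\|\boldsymbol{\xi}\|_{\infty}\le\theta$ and $\mb s+\boldsymbol{\xi}\perp\cM_{T}$. Extend it by zeros. For $\rho>0$, the parameters $\pm\rho\mb v$ with noises $\pm\rho\boldsymbol{\xi}$ produce the outputs $\pm\rho(\mb s+\boldsymbol{\xi})$ followed by zeros. These lie in the kernel of the Jacobian of $\mb z_{t}$ for every $t\ge T$. For fixed large $t$, the two estimates therefore differ by $o(\rho)$, and \eqref{eq:gain} gives
\begin{equation*}
2\rho\|\mb v\|\le2G\gamma\rho\theta+2\varepsilon_{t}\rho\left(\|\mb v\|+\theta\right)+o(\rho).
\end{equation*}
Divide by $\rho$, let $\rho\to0$, and then let $t\to\infty$.
\end{proof}

Lower bounds for streaming width estimation query one of many nearly orthogonal points that the algorithm has forgotten \cite{as,wy}. The next proposition is a form of this idea for linear combinations of data.

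\begin{proposition}
\label{prop:frame}
Let $D<M$ and $\mu=\mu(D,M)$. There is a matrix $\mb Q=[\mb b_{1}\ \cdots\ \mb b_{M}]\in\R^{D\times M}$ with orthonormal rows such that every symmetric compact convex subset $\cC$ of the unit $\ell_{1}$ ball of $\R^{M}$ satisfies one of the following.
\begin{enumerate}
\item There is $\mb g\in\R^{D}$ such that $\be=\mb Q^{\top}\mb g$ has $\|\be\|_{\infty}=1$ and $|\be^{\top}\mb c|\le\mu$ for all $\mb c\in\cC$. In particular, $\|\mb g\|\le\sqrt M$.
\item There are $\mb c_{1},\dots,\mb c_{M}\in\mu^{-1}\cC$ with $\|\mb c_{i}-\mb e_{i}\|\le1/2$ for all $i$.
\end{enumerate}
Any vectors satisfying the inequalities in the second alternative span a space of dimension at least $3M/4$.
\end{proposition}

\begin{proof} See Appendix B. \end{proof}

A single use of Proposition \ref{prop:frame} costs an estimator at most a factor of order $\sqrt q$. The constructions below make such losses multiply. Signals are first hidden in a set of auxiliary coordinates. Later and larger regressors then tie those coordinates to the remaining ones, which frees them for reuse.

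\subsection{Optimal Gain at Moderate Excitation Levels}

\begin{theorem}
\label{thm:moderate}
Consider the estimators of Assumption \ref{as:class}. For every $K\ge1$ there is $c_{K}>0$ such that, for all $q\ge3$ and $q\le\gamma\le e^{q}$,
\begin{equation*}
c_{K}\sqrt{q\ln\gamma}\le\GFE(q,Kq,\gamma)\le\sqrt{8q\log_{2}(2\gamma)}.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:gate}. Proposition \ref{prop:reduction} and $P(1,N,1,1)$ give $\GFE\ge1/3$, while $\sqrt{q\ln\gamma}\le q$. We may therefore assume that $q$ is large in terms of $K$.

\emph{Parameters.} Let $N=Kq$, and let $p$ be the largest prime not exceeding $\sqrt{\ln\gamma/(105K)}$. By Bertrand's postulate, $p$ is at least half this number. Since $\gamma\ge q$ and $q$ is large,
\begin{equation}
p\ge7,\qquad p^{3}\ge96C_{1}K\ln(2Kq),\qquad5\sqrt{3Kq}\le\gamma^{2/3}.
\label{eq:large}
\end{equation}
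Set
\begin{equation*}
D=\left\lfloor\frac{q-1}{2}\right\rfloor,\quad n=\left\lfloor\frac{D}{2p^{2}}\right\rfloor,\quad R=\left\lceil\frac{2N}{n}\right\rceil,\quad M=Rn.
\end{equation*}
Since $D\ge q/3$ and $p^{2}\le q/105$, we have $n\ge q/(12p^{2})$, $R\le25Kp^{2}$ and $2N\le M\le3Kq$. In particular, $4^{R}\le\gamma^{1/3}$. Take $\mb Q$ and $\mu$ from Proposition \ref{prop:frame}, and index the columns of $\mb Q$ as $\mb b_{lk}$, with $l\le R$ and $k\le n$.

\emph{Auxiliary coordinates.} Split $\R^{d}$, $d=2np^{2}$, into $2n$ groups of coordinates, each indexed by $\mathbb F_{p}^{2}$. Following \cite{devore}, take in each group the indicator vectors of the graphs of the $p^{6}$ polynomials over $\mathbb F_{p}$ of degree at most five, divided by $\sqrt p$. Let $U$ be the set of all these unit vectors. Distinct vectors have inner product in $[0,5/p]$ within a group, and zero across groups.

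We claim that for every subspace $E\subset\R^{U}$ of dimension at most $N$, there are $\mb u_{1},\dots,\mb u_{n}\in U$, in distinct groups, such that
\begin{equation}
\sum_{k=1}^{n}\Big|\sum_{\mb u\in U}\eta_{\mb u}\,\mb u^{\top}\mb u_{k}\Big|\le\frac6p\|\et\|_{1},\quad\forall\,\et\in E.
\label{eq:select}
\end{equation}
To see this, add to $E$ the indicators in $\R^{U}$ of the $2n$ groups. The resulting space has dimension at most $2Kq$, so \eqref{eq:sparse} holds on it with at most $Z=2C_{1}Kq\ln(2Kq)$ nonzero weights. Applying \eqref{eq:sparse} to the indicators shows that each group has total weight at least $p^{6}/2$. At least $n$ groups contain at most $Z/n$ nonzero weights. Each of these contains a vector $\mb u_{k}$ of weight at least
\begin{equation*}
\frac{p^{6}n}{2Z}\ge\frac{p^{4}}{48C_{1}K\ln(2Kq)}\ge2p.
\end{equation*}
The upper bound in \eqref{eq:sparse} now gives $\sum_{k}|\eta_{\mb u_{k}}|\le\|\et\|_{1}/p$. The terms with $\mb u\ne\mb u_{k}$ contribute at most $5\|\et\|_{1}/p$ in total. This proves \eqref{eq:select}.

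\emph{The regressor.} Fix a memory of order $N$ on $\R^{D}\times\R^{d}$, and put $\mb L_{0}=\mb 0\in\R^{d\times D}$. There are $R$ rounds. In round $l$, feed the vectors
\begin{equation*}
4^{l}\left(-\mb L_{l-1}^{\top}\mb u,\ \mb u\right),\quad\mb u\in U.
\end{equation*}
For an element $\la$ of the memory, let $\la^{j}\in\R^{U}$ be its part in round $j$, and define
\begin{equation*}
\et^{l}(\la)=\sum_{j\le l}4^{j-l}\la^{j}.
\end{equation*}
At the end of round $l$, let $E_{l}$ be the image of the current memory under $\et^{l}$. Choose $\mb u_{l1},\dots,\mb u_{ln}$ satisfying \eqref{eq:select} for $E_{l}$, and set
\begin{equation*}
\mb L_{l}=\mb L_{l-1}+4^{-l}\sum_{k=1}^{n}\mb u_{lk}\mb b_{lk}^{\top}.
\end{equation*}
The vectors $\mb u_{l1},\dots,\mb u_{ln}$ are orthonormal and $\|\mb Q\|=1$, so $\|\mb L_{l}\|\le1/3$.

\emph{The hidden signal.} Let $T$ be the end of the last round. For $\mb g\in\R^{D}$, put $\mb v=(\mb g,\mb L_{R}\mb g)$ and $\be=\mb Q^{\top}\mb g$. The signal of $\mb v$ at the sample $\mb u$ of round $j$ is
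\begin{equation}
\sum_{l\ge j}4^{j-l}\sum_{k}\beta_{lk}\,\mb u^{\top}\mb u_{lk}.
\label{eq:signal}
\end{equation}
Exchanging the order of summation gives
\begin{equation*}
\la^{\top}\mb s=\be^{\top}\mb F\la,\quad\text{where}\quad(\mb F\la)_{lk}=\sum_{\mb u\in U}\eta^{l}_{\mb u}(\la)\,\mb u^{\top}\mb u_{lk}.
\end{equation*}
If $\la\in\cM_{T}$, its truncation to the first $l$ rounds belongs to the memory at that time, so $\et^{l}(\la)\in E_{l}$. By \eqref{eq:select},
\begin{equation*}
\|\mb F\la\|_{1}\le\frac6p\sum_{l}\|\et^{l}(\la)\|_{1}\le\frac8p\|\la\|_{1}.
\end{equation*}
Apply Proposition \ref{prop:frame} to $\cC=\{\frac p8\mb F\la:\la\in\cM_{T},\ \|\la\|_{1}\le1\}$. Its dimension is at most $N\le M/2$, so the first alternative holds. For the resulting $\mb g$,
\begin{equation*}
|\la^{\top}\mb s|\le\frac{8\mu}{p}\|\la\|_{1},\quad\forall\,\la\in\cM_{T}.
\end{equation*}
Choose $j,k$ with $|\beta_{jk}|=1$, and evaluate \eqref{eq:signal} at $\mb u=\mb u_{jk}$. Each round selects at most one vector in the group of $\mb u$, and hence $\|\mb s\|_{\infty}\ge1-\sum_{i\ge1}4^{-i}=2/3$.

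Multiply $\mb v$ by $3/2$. Then $\|\mb v\|\le\frac12\sqrt{10M}$, and the inputs have norm at most $\frac13\sqrt{10}\,4^{R}$. Thus $P(D+d,N,12\mu/p,\kappa)$ holds with $\kappa=\frac53\sqrt M\,4^{R}$. Here $D+d<q$, and $3\kappa\le\gamma$ by \eqref{eq:large} and $4^{R}\le\gamma^{1/3}$. Proposition \ref{prop:reduction} gives $\GFE\ge p/(36\mu)$. Finally, $p\ge\frac12\sqrt{\ln\gamma/(105K)}$ and $\mu\le C_{0}\sqrt{3\ln(9eK)/q}$, which proves the theorem.
\end{proof}

\subsection{Optimal Gain Independent of the Excitation Level}

The bound for gated least squares tends to infinity with $\gamma$. Algorithm \ref{alg:pivot} has bounded gain and uses no knowledge of $\gamma$. It is Gaussian elimination with pairwise pivoting \cite{sorensen}, in which a pivot is replaced only when it more than doubles. Such doubling is the device used in \cite{chan} to make accumulated errors summable.

\begin{algorithm}[h]
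\caption{Pivoted Memory}
\label{alg:pivot}
\begin{algorithmic}[1]
\State Initialize the rows $(\ps_{k},\zeta_{k})\gets(\mb 0,0)$, $k=1,\dots,q$
\For{each sample $(\ph_{t},y_{t})$}
\State $(\mb x,y)\gets(\ph_{t},y_{t})$
\For{$k=1,\dots,q$}
\State If $|x_{k}|>2|\psi_{kk}|$, exchange $(\mb x,y)$ and $(\ps_{k},\zeta_{k})$
\State $c\gets x_{k}/\psi_{kk}$, with $c=0$ if $x_{k}=0$
\State $(\mb x,y)\gets(\mb x-c\,\ps_{k},\ y-c\,\zeta_{k})/(1+|c|)$
\EndFor
\State $\hat{\mb w}_{t}\gets$ the least-norm solution of $\ps_{k}^{\top}\hat{\mb w}=\zeta_{k}$, $k=1,\dots,q$
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\psi_{kk}$ is the $k$-th entry of $\ps_{k}$. The rows are triangular, and each is either zero or has $\psi_{kk}\ne0$, so the final system is consistent. Only $\zeta_{1},\dots,\zeta_{q}$ depend on the output, and they do so linearly.

\begin{theorem}
\label{thm:pivot}
Consider the regression \eqref{eq:model}. Algorithm \ref{alg:pivot} has the following properties.
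\begin{enumerate}
\item Without any excitation condition, $|\ph_{\tau}^{\top}(\hat{\mb w}_{t}-\mb w)|\le9^{q}\,\xb$ for all $\tau\le t$.
\item If \eqref{eq:fe} holds, then $\|\hat{\mb w}_{t}-\mb w\|\le9^{q}\gamma\xb$ for all $t\ge T$. Hence $\GFE(q,q,\gamma)\le9^{q}$ for every $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Owing to the division by $1+|c|$, every pair handled by the algorithm satisfies $|y-\mb x^{\top}\mb w|\le\xb$. Fix $t$ and put $\tilde{\mb w}=\hat{\mb w}_{t}-\mb w$. The current rows then satisfy $|\ps_{k}^{\top}\tilde{\mb w}|\le\xb$. Let $m_{k}$ be the maximum of $\xb$ and of $|\mb x^{\top}\tilde{\mb w}|$ over all vectors $\mb x$ that have entered stage $k$ up to time $t$. The vectors leaving stage $q$ are zero, so $m_{q+1}=\xb$.

Suppose that a row $\ps$ of stage $k$ is displaced by $\ps'$. Then $\ps=c\,\ps'+(1+|c|)\mb x'$, where $|c|<1/2$ and $\mb x'$ enters stage $k+1$. Thus
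\begin{equation*}
|\ps^{\top}\tilde{\mb w}|\le\tfrac12|\ps'^{\top}\tilde{\mb w}|+\tfrac32m_{k+1}.
\end{equation*}
Backward induction from the current row gives $|\ps^{\top}\tilde{\mb w}|\le3m_{k+1}$ for every row held at stage $k$ so far. An entering vector either becomes such a row or equals $c\,\ps+(1+|c|)\mb x'$ with $|c|\le2$. Therefore $m_{k}\le9m_{k+1}$, which proves the first statement. The second follows from \eqref{eq:fe}.
\end{proof}

We next show that an exponential factor is necessary. Let $\theta^{*}(d,N)$ be the infimum of all $\theta$ for which $P(d,N,\theta,\kappa)$ holds with some finite $\kappa$. The following recursion expresses a choice that every memory faces. It either loses a further factor on old data, or keeps $k$ states occupied and has fewer available for new data.

\begin{proposition}
\label{prop:recursion}
Let $M=2k>D$ and $\mu=\mu(D,M)$. Then
\begin{equation}
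\theta^{*}(D+d,N)\le\max\left\{\mu\,\theta^{*}(d,N),\ \theta^{*}(d,N-k)\right\},
\label{eq:recursion}
\end{equation}
where the second term is omitted if $N<k$.
\end{proposition}

\begin{proof}
Suppose that $P(d,N,\theta_{1},\kappa)$ holds with $\theta_{1}>0$, and, if $N\ge k$, that $P(d,N-k,\theta_{2},\kappa)$ holds. Fix $\epsilon\in(0,1/2)$, put $a=1+\kappa/\epsilon$, and take $\mb Q$ from Proposition \ref{prop:frame}. Given a memory of order $N$ on $\R^{D}\times\R^{d}$, we feed it blocks $j=1,2,\dots$ of inputs
\begin{equation*}
a^{j}\left(-\mb L_{j-1}^{\top}\mb x,\ \mb x\right),\quad\|\mb x\|\le\kappa,\qquad\mb L_{0}=\mb 0.
\end{equation*}
The vectors $\mb x$ of block $j$, and a vector $\mb v_{j}$ of norm at most one, come from one of the two assumed properties. Let $\mb s_{j}$ equal $\mb x^{\top}\mb v_{j}$ on block $j$ and zero elsewhere, so that $1\le\|\mb s_{j}\|_{\infty}\le\kappa$.

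\emph{First phase.} For $j\le M$, apply $P(d,N,\theta_{1},\kappa)$ to the memory restricted to block $j$, and set $\mb L_{j}=\mb L_{j-1}+a^{-j}\mb v_{j}\mb b_{j}^{\top}$. For $j>M$, keep $\mb L_{j}=\mb L_{M}$. From the end of block $M$ onward, define
\begin{equation*}
\mb F\la=\theta_{1}^{-1}\left(\la^{\top}\mb s_{j}\right)_{j\le M},\qquad\cC_{t}=\{\mb F\la:\la\in\cM_{t},\ \|\la\|_{1}\le1\}.
\end{equation*}
The $j$-th entry of $\mb F\la$ is bounded by the $\ell_{1}$ norm of $\la$ on block $j$. Hence $\cC_{t}$ lies in the unit $\ell_{1}$ ball. For a set $J\subset\{1,\dots,M\}$ of size $k$, let $\mb F_{J}$ consist of the corresponding rows, and put
\begin{equation*}
\Delta_{t}(J)=\max\left\{\left|\det[\mb F_{J}\la_{1}\ \cdots\ \mb F_{J}\la_{k}]\right|:\la_{i}\in\cM_{t},\ \|\la_{i}\|_{1}\le1\right\}\le1.
\end{equation*}
Truncation preserves $\mb F\la$ and does not increase $\|\la\|_{1}$, so $\Delta_{t}(J)$ is nonincreasing in $t$.

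\emph{Second phase.} Before each further block, apply Proposition \ref{prop:frame} to $\cC_{t}$. If the first alternative holds, stop and take $\mb v=(\mb g,\mb L_{M}\mb g)$. Its signal vanishes after block $M$. On block $j\le M$ it equals $\sum_{l=j}^{M}a^{j-l}\beta_{l}\mb x^{\top}\mb v_{l}$, which differs entrywise from $\beta_{j}\mb s_{j}$ by at most $\kappa/(a-1)=\epsilon$. Consequently,
\begin{equation}
\|\mb s\|_{\infty}\ge1-\epsilon,\qquad|\la^{\top}\mb s|\le(\mu\theta_{1}+\epsilon)\|\la\|_{1},\quad\forall\,\la\in\cM_{t}.
\label{eq:stop1}
\end{equation}

Otherwise the second alternative holds. The matrices whose $i$-th column is within $1/2$ of $\mb e_{i}$ for every $i$ form a compact set, and each has rank at least $k$. Their largest $k\times k$ minor in modulus is therefore bounded away from zero. Thus $\Delta_{t}(J)\ge\delta$ for some $J$, where $\delta>0$ depends only on $D$ and $M$. In particular, $N\ge k$.

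During the next block, consider $\{\la\in\cM_{t}:\mb F_{J}\la=\mb 0\}$ restricted to that block. Replace this space by $\{\mb 0\}$ from the first time, if any, at which $\Delta_{t}(J)=0$. The result is a memory of order $N-k$. Generate the block by applying $P(d,N-k,\theta_{2},\kappa)$ to it. If $\Delta(J)$ at the end of the block is at least $1-\epsilon$ times its value at the start, stop. If not, repeat the second phase. Each repetition lowers $\sum_{J}\Delta_{t}(J)\le2^{M}$ by at least $\epsilon\delta$, so the number of blocks is bounded independently of the memory.

\emph{The second stopping case.} Suppose that we stop in this way at the end $t$ of block $j$. Let $\la_{1},\dots,\la_{k}$ attain $\Delta_{t}(J)>0$, and let $r_{i}<1$ be the $\ell_{1}$ norm of $\la_{i}$ on block $j$. Delete that block from all $k$ vectors and divide the $i$-th by $1-r_{i}$. This gives an admissible family at the start of the block, with determinant $\Delta_{t}(J)/(1-r_{i})$ in modulus. The stopping rule implies $r_{i}\le\epsilon$.

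Let $\la\in\cM_{t}$ with $\|\la\|_{1}\le1$. Cramer's rule and maximality give $\mb F_{J}\la=\sum_{i}\alpha_{i}\mb F_{J}\la_{i}$ with $|\alpha_{i}|\le1$. The vector $\la-\sum_{i}\alpha_{i}\la_{i}$ is annihilated by $\mb F_{J}$, and on block $j$ it is within $k\epsilon$ of $\la$ in $\ell_{1}$ norm. Therefore $|\la^{\top}\mb s_{j}|\le\theta_{2}(1+k\epsilon)+k\epsilon\kappa$. Take $\mb v=(\mb 0,a^{-j}\mb v_{j})$. Its signal equals $\mb s_{j}$ on block $j$ and has entries of modulus at most $\kappa/a\le\epsilon$ on earlier blocks. Hence
\begin{equation}
\|\mb s\|_{\infty}\ge1,\qquad|\la^{\top}\mb s|\le\left(\theta_{2}(1+k\epsilon)+k\epsilon\kappa+\epsilon\right)\|\la\|_{1},\quad\forall\,\la\in\cM_{t}.
\label{eq:stop2}
\end{equation}

In both cases, the inputs and $\mb v$ have bounds independent of the memory. Divide $\mb v$ by $1-\epsilon$ in \eqref{eq:stop1}. Letting $\epsilon\to0$ in \eqref{eq:stop1} and \eqref{eq:stop2}, and taking infima over $\theta_{1}$ and $\theta_{2}$, proves \eqref{eq:recursion}.
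\end{proof}

\begin{theorem}
\label{thm:exp}
Consider the estimators of Assumption \ref{as:class}. There is an absolute constant $c>0$ such that, for all $q\ge2$ and $K\ge1$, there is a finite $\gamma_{0}(q,K)$ with
\begin{equation*}
\frac1{15}\exp\left(\frac{cq}{\ln2K}\right)\le\GFE(q,Kq,\gamma)\le9^{q},\quad\forall\,\gamma\ge\gamma_{0}(q,K).
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:pivot}. Take $D=\lceil4C_{0}^{2}\ln(8eK)\rceil$ and $k=4KD$, so that $\mu(D,2k)\le1/2$. Since $\theta^{*}(1,N)\le1$, induction on $L$ in \eqref{eq:recursion} gives
\begin{equation*}
\theta^{*}(1+LD,N)\le2^{\lfloor N/k\rfloor-L},\quad\forall\,L,N\ge0.
\end{equation*}
Choose $N=Kq$ and $L=\lfloor(q-2)/D\rfloor\ge q/D-2$. Then $1+LD<q$ and $N/k=q/(4D)$, so the right-hand side is at most $4\cdot2^{-3q/(4D)}$. Thus $P(1+LD,N,5\cdot2^{-3q/(4D)},\kappa)$ holds for some finite $\kappa$. Apply Proposition \ref{prop:reduction} with $\gamma_{0}=3\kappa$, and note that $D=O(\ln2K)$.
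\end{proof}

\begin{remark}
Theorem \ref{thm:exp} allows $K$ to grow with $q$. Any polynomial order still leaves a gain $\exp(\Omega(q/\ln q))$ at sufficiently weak excitation. Such excitation is necessarily extreme, since by Proposition \ref{prop:gate} a gain $G$ can be forced only when $\log_{2}(2\gamma)\ge G^{2}/(8q)$.
\end{remark}

\begin{remark}
Both lower bounds also limit data recording. Run any deterministic rule for a history stack of $Kq$ samples on the output $y\equiv0$. The coordinate vectors of the stored samples span a memory. In the proof of Proposition \ref{prop:reduction}, every sample stored from time $T$ onward then has $|\ph_{t}^{\top}\mb v|\le\theta$. The stack has level at least $\gamma/(3\theta)$, although the data have level $\gamma$.
\end{remark}

\subsection{Comparison with Persistent Excitation}

\begin{theorem}
\label{thm:pe}
Consider the estimators of Assumption \ref{as:class}. For all $N\ge q$ and $\gamma\ge2$,
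\begin{equation*}
\sqrt{q/(2\pi)}\le\GPE(q,N,\gamma)\le\sqrt{8q}.
\end{equation*}
\end{theorem}

\begin{proof}
For the upper bound, we use the averaging step of sequential optimal design \cite{wynn}. Let $\alpha=1/(2q)$ and $\mb H=\mb S+\mb I/(8q\gamma^{2})$. Starting from zero, update
\begin{equation*}
\mb S\gets(1-\alpha)\mb S+\alpha\ph_{t}\ph_{t}^{\top},\quad\mb z\gets(1-\alpha)\mb z+\alpha\ph_{t}y_{t}\quad\text{only if}\quad\ph_{t}^{\top}\mb H^{-1}\ph_{t}>4q,
\end{equation*}
and put $\hat{\mb w}_{t}=\mb S^{\dagger}\mb z$. An update multiplies $\det\mb H$ by at least $(1-\alpha)^{q}(1+4q\alpha)\ge3/2$. Since $\mb S\preceq\mb I$, there are finitely many updates, at times determined by the regressor. On an exciting window after the last update, every sample satisfies $(\ph_{t}^{\top}\mb v)^{2}\le4q\,\mb v^{\top}\mb H\mb v$. Hence $\mb H\succeq\mb I/(4q\gamma^{2})$ and $\mb S\succeq\mb I/(8q\gamma^{2})$. The estimate is a weighted least-squares fit with total weight at most one, so its error satisfies $\tilde{\mb w}^{\top}\mb S\tilde{\mb w}\le\xb^{2}$. This gives the gain $\sqrt{8q}$.

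For the lower bound, let the regressor cycle through a finite subset of the sphere of radius $2/\gamma$, dense enough to have level $\gamma$. Let $\mb k_{1},\dots,\mb k_{t}$ be the columns of the Jacobian of $\hat{\mb w}_{t}$ at zero data. Linearizing \eqref{eq:gain} with $\xb=0$ gives $\|\sum_{\tau}\mb k_{\tau}\ph_{\tau}^{\top}-\mb I\|\le\varepsilon_{t}$. Taking the trace yields $\sum_{\tau}\|\mb k_{\tau}\|\ge(1-\varepsilon_{t})q\gamma/2$. Linearizing with $\mb w=\mb 0$ and noise of arbitrary signs gives
\begin{equation*}
\sum_{\tau}|\mb g^{\top}\mb k_{\tau}|\le(G\gamma+\varepsilon_{t})\|\mb g\|,\quad\forall\,\mb g\in\R^{q}.
\end{equation*}
Averaging over a standard Gaussian $\mb g$, we obtain $\sqrt{2/\pi}\sum_{\tau}\|\mb k_{\tau}\|\le(G\gamma+\varepsilon_{t})\sqrt q$. Letting $t\to\infty$ proves the bound.
\end{proof}

\subsection{Consequences for Combined Adaptation}

The FE upper bounds hold for each data record separately, so they remain valid when the regressor is generated in closed loop. Apply either the law \eqref{eq:gate} or Algorithm \ref{alg:pivot} to each channel of the normalized samples of \eqref{eq:filtered}. Hold the resulting matrix $\overline{\mb W}(t)$ between samples, and use
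\begin{equation}
\dot{\hat{\mb W}}=k_{w}\left(\overline{\mb W}-\hat{\mb W}\right),\quad k_{w}>0.
\label{eq:flow}
\end{equation}

\begin{proposition}
Suppose that the normalized samples collected up to time $t_{e}$ satisfy \eqref{eq:fe}. For all $t\ge t_{e}$ at which the closed-loop solution exists,
\begin{equation*}
\|\hat{\mb W}(t)-\mb W\|\le e^{-k_{w}(t-t_{e})}\|\hat{\mb W}(t_{e})-\mb W\|+G\gamma\xb_{y},
\end{equation*}
where $G=\sqrt{8q\log_{2}(2\gamma)}$ for the law \eqref{eq:gate} and $G=9^{q}$ for Algorithm \ref{alg:pivot}.
\end{proposition}

\begin{proof}
Both laws are linear in the output. Applying their bounds to the scalar output $\mb a^{\top}\mb y_{f}$, for every unit vector $\mb a$, gives $\|\overline{\mb W}(t)-\mb W\|\le G\gamma\xb_{y}$ for $t\ge t_{e}$. Integrating \eqref{eq:flow} proves the claim.
\end{proof}

The law \eqref{eq:flow} keeps the identity coefficient matrix of \cite{patel}, and its ultimate bound no longer contains a power of a selection threshold.

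\begin{remark}
Feedback does not remove the lower bounds when the regressor is exogenous. Consider $\dot x=u+\ph(t)^{\top}\mb w+\xi$, with a measured regressor and with $\ph$ and $\xi$ constant on unit intervals. Take an adaptive controller with $N$ output-dependent states, whose dynamics and outputs are continuously differentiable in the states and whose closed loop is forward complete. The sampled closed loop is an estimator of order $N+1$ driven by $y=\ph^{\top}\mb w+\xi$. Theorems \ref{thm:moderate} and \ref{thm:exp} therefore apply to its parameter estimate whenever $N+1\le Kq$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

This paper determined the order of the optimal noise gain of deterministic adaptive laws that are differentiable at zero data, have $O(q)$ output-dependent states, and do not know the noise bound. The gain is $\Theta(\sqrt q)$ under PE of level $\gamma\ge2$, $\Theta(\sqrt{q\ln\gamma})$ under FE with $q\le\gamma\le e^{q}$, and $2^{\Theta(q)}$ under sufficiently weak FE. The constants in the lower bounds have not been optimized. The exact order for $e^{q}<\gamma<\gamma_{0}$ and the optimal base of the exponential are not determined here. The lower bounds concern the parameter error, and no lower bound on the tracking error is claimed.

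\section*{Appendix}

\subsection*{A - Proof of Proposition \ref{prop:gate}}
\begin{proof}
Let $n$ samples have been accepted, and put $x=n/q$. Each acceptance at least doubles $\det(\mb I+2\gamma^{2}\mb S)$. Since the trace of $\mb S$ is at most $n$, the arithmetic--geometric mean inequality gives $2^{x}\le1+2\gamma^{2}x$. Using $x\le\frac32\,2^{x/2}$ and $\gamma\ge1$, we get $2^{x/2}\le4\gamma^{2}$. Thus $n\le4q\log_{2}(2\gamma)$.

Every past sample satisfies $(\ph_{\tau}^{\top}\mb v)^{2}\le\mb v^{\top}\mb S\mb v+\|\mb v\|^{2}/(2\gamma^{2})$. For accepted samples this is immediate. For rejected samples it follows from the test in \eqref{eq:gate} and the monotonicity of $\mb S$. By \eqref{eq:fe}, $\mb S\succeq\mb I/(2\gamma^{2})$ for $t\ge T$. The least-squares error satisfies $\tilde{\mb w}^{\top}\mb S\tilde{\mb w}\le n\xb^{2}$, because the left-hand side is the squared norm of an orthogonal projection of the accepted noise vector. Hence $\|\tilde{\mb w}\|\le\sqrt{2n}\,\gamma\xb$.
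\end{proof}

\subsection*{B - Proof of Proposition \ref{prop:frame}}
\begin{proof}
Choose $\mb Q$ with orthonormal rows whose kernel is the subspace associated with \eqref{eq:mu}. If $\mu\ge1$, the first alternative is trivial, so let $\mu<1$.

Suppose that $\mu\mb b_{i}\notin\mb Q\cC$ for some $i$. Separation gives $\mb g$ with $\mu\mb b_{i}^{\top}\mb g>\max_{\mb c\in\cC}|\mb g^{\top}\mb Q\mb c|$. Scaling $\mb g$ so that $\|\mb Q^{\top}\mb g\|_{\infty}=1$ gives the first alternative, with $\|\mb g\|=\|\mb Q^{\top}\mb g\|\le\sqrt M$.

Otherwise, for each $i$ there is $\mb c_{i}\in\mu^{-1}\cC$ with $\mb Q\mb c_{i}=\mb b_{i}$. Then $\mb c_{i}-\mb e_{i}$ lies in the kernel of $\mb Q$ and has $\ell_{1}$ norm at most $2/\mu$, so $\|\mb c_{i}-\mb e_{i}\|\le1/2$. These inequalities imply that the orthogonal projector onto the span of the $\mb c_{i}$ has all diagonal entries at least $3/4$. Its trace, which is the dimension of the span, is at least $3M/4$.
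\end{proof}

\begin{thebibliography}{99}

\bibitem{narendra} K. S. Narendra and A. M. Annaswamy, \emph{Stable Adaptive Systems}, Prentice Hall, 1989.

\bibitem{ioannou} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}, Prentice Hall, 1996.

\bibitem{chowdhary} G. Chowdhary, T. Yucelen, M. M\"uhlegg, and E. N. Johnson, ``Concurrent learning adaptive control of linear systems with exponentially convergent bounds,'' \emph{Int. J. Adaptive Control and Signal Processing}, vol. 27, 2013.

\bibitem{svmax} G. Chowdhary and E. Johnson, ``A singular value maximizing data recording algorithm for concurrent learning,'' \emph{Proc. American Control Conference}, 2011.

\bibitem{kreisselmeier} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Automatic Control}, vol. 22, 1977.

\bibitem{drem} S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, ``Performance enhancement of parameter estimators via dynamic regressor extension and mixing,'' \emph{IEEE Trans. Automatic Control}, vol. 62, 2017.

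\bibitem{johnson} R. S. Johnson, A. Saoud, and R. G. Sanfelice, ``Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty,'' arXiv:2611.38237, 2026.

\bibitem{patel} M. Patel and A. Maity, ``Robust model reference adaptive control with combined adaptation under finite excitation condition,'' arXiv:2608.22562, 2026.

\bibitem{wy} D. P. Woodruff and T. Yasuda, ``High-dimensional geometric streaming in polynomial space,'' \emph{Proc. FOCS}, 2022; arXiv:2204.03790.

\bibitem{mmo22} Y. Makarychev, N. S. Manoj, and M. Ovsiankin, ``Streaming algorithms for ellipsoidal approximation of convex polytopes,'' \emph{Proc. COLT}, 2022; arXiv:2206.07250.

\bibitem{chan} T. M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \emph{Computational Geometry}, vol. 35, 2006.

\bibitem{mmo23} Y. Makarychev, N. S. Manoj, and M. Ovsiankin, ``Near-optimal streaming ellipsoidal rounding for general convex polytopes,'' arXiv:2311.09460, 2023.

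\bibitem{as} P. K. Agarwal and R. Sharathkumar, ``Streaming algorithms for extent problems in high dimensions,'' \emph{Algorithmica}, vol. 72, 2015.

\bibitem{kashin} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, 1977.

\bibitem{gg} A. Yu. Garnaev and E. D. Gluskin, ``The widths of a Euclidean ball,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 277, 1984.

\bibitem{talagrand} M. Talagrand, ``Embedding subspaces of $L_{1}$ into $\ell_{1}^{N}$,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, 1990.

\bibitem{cp} M. B. Cohen and R. Peng, ``$\ell_{p}$ row sampling by Lewis weights,'' \emph{Proc. STOC}, 2015.

\bibitem{cmp} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' arXiv:1604.05448, 2016.

\bibitem{devore} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol. 23, 2007.

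\bibitem{sorensen} D. C. Sorensen, ``Analysis of pairwise pivoting in Gaussian elimination,'' \emph{IEEE Trans. Computers}, vol. C-34, 1985.

\bibitem{wynn} H. P. Wynn, ``The sequential generation of $D$-optimum experimental designs,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.

\end{thebibliography}

\end{document}
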